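# Apprenticeship Learning with Nearly Deterministic Stationary Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

The MWAL algorithm of Syed and Schapire [1] returns an apprentice that mixes $O(\ln k/\epsilon^2)$ deterministic policies, where $k$ is the number of features and $\epsilon$ is the normalized error. The equivalent stationary policy may randomize in every state. We ask how much randomization a stationary apprentice really needs. The classical theory of constrained MDPs shows that randomizing in $k$ states is enough. We prove that the worst-case number is $\Theta(\ln(1+k\epsilon^2)/\epsilon^2)$. For fixed $\epsilon$ this is exponentially smaller, and it does not depend on the number of states, the number of actions or the discount factor. A polynomial-time rounding algorithm attains the bound. The rounding is also unbiased and concentrated for every bounded reward function, including those the features cannot express. Finally, for each symmetric set of feature vectors, we characterize the worst-case tradeoff between randomization and error up to a polylogarithmic factor.

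## 1 Introduction

In an ordinary Markov Decision Process, some optimal policy is a fixed table of actions, which needs neither memory nor chance. This fails in apprenticeship learning [2]. There the reward is an unknown combination of $k$ known features, and the apprentice must do about as well as an expert for every such combination. It generally has to randomize to balance the features against each other.

Syed and Schapire [1] treated this problem as a zero-sum game. Their apprentice draws one of $O(\ln k/\epsilon^2)$ deterministic policies at time 0, and must remember the draw from then on. For a user who wants a stationary policy, they observed that some member of the mixture meets their guarantee. But the right member depends on the unknown reward, so the apprentice cannot select it. Syed, Bowling and Schapire [3] later converted the mixture into a stationary policy of equal value. That policy may randomize wherever the members disagree, so the logarithmic bound is lost.

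In this paper, we ask whether one can have both. Is there a *stationary* apprentice that is a fixed table of actions in all but *logarithmically many* states? The best general bound we know of is $k$ states. It goes back to the theory of constrained MDPs [4, 5], and it is of the right order when no error is allowed. Fully deterministic policies suffice in atomless models [6], but not in finite ones.

We show that the answer is yes, and we determine the required number of states up to a constant factor. The bound does not grow with the horizon, even though a long episode can pass through many states with high probability, and fixing the action at one state redirects traffic at the others. It follows from a theorem about polytopes: every point of any polytope defined by linear equations in the probability simplex can be rounded to a face of dimension $n$, while $k$ bounded linear functions each move by $O(\sqrt{\ln(e+k/n)/n})$.

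The closest geometric result is due to Reis and Rothvoss [7], who sharpened Maurey's approximate Carathéodory lemma and obtained this rate when the polytope is the whole simplex. Applied to an MDP, their theorem gives a short mixture of policies, but says nothing about how many states its members disagree in. Kerdreux *et al* [8] studied related approximations for Minkowski sums, which correspond to decisions that do not interact. Bansal and Nagarajan [9] studied discrepancy rounding in matroid polytopes.

Our algorithm is a partial-coloring walk in the tradition of Spencer [10] and Lovett and Meka [11]. It controls the features by the multiplicative weights method of Levy, Ramadas and Rothvoss [12]. What we add is a measure of progress that works in an arbitrary face, built from Lewis's change of density [13] and a Huber potential.

## 2 Preliminaries

An MDP\R $M=(\mathcal S,\mathcal A,\gamma,D,\theta,\boldsymbol\phi)$ has finite state and action sets, a discount factor $\gamma<1$, an initial distribution $D$, a known transition function $\theta$, and features $\boldsymbol\phi:\mathcal S\to[-1,1]^k$. The feature expectations of a policy are

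$$\boldsymbol\mu(\pi)=E\Big[\sum_{t\ge0}\gamma^t\boldsymbol\phi(s_t)\,\Big|\,\pi\Big].$$

The unknown reward is $\mathbf w^*\cdot\boldsymbol\phi(s)$, with $\mathbf w^*$ in the probability simplex $\mathbb S^k$. The value of $\pi$ is therefore $V(\pi)=\mathbf w^*\cdot\boldsymbol\mu(\pi)$. The expert's policy is $\pi_E$, and $\boldsymbol\mu_E=\boldsymbol\mu(\pi_E)$.

A *mixed policy* is a distribution over deterministic stationary policies, sampled once. A *stationary policy* draws a fresh action from $\pi(\cdot\mid s)$ on each visit to $s$. Its *number of randomizations* is

$$r(\pi)=\sum_{s}\big(|\{a:\pi(a\mid s)>0\}|-1\big).$$

The policy randomizes in at most $r(\pi)$ states. Our upper bounds control $r(\pi)$, while our lower bounds hold even for the number of randomizing states.

We write errors as $\epsilon/(1-\gamma)$, with $0<\epsilon\le1$. The letters $C$ and $c$ denote positive universal constants, which may change between occurrences. Running times assume exact real arithmetic, including symmetric eigendecomposition.

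## 3 Review of the MWAL Algorithm

The game of [1] has value

$$v^*=\max_{\psi}\min_{\mathbf w\in\mathbb S^k}\mathbf w\cdot(\boldsymbol\mu(\psi)-\boldsymbol\mu_E)\ \ge 0,$$

where $\psi$ ranges over mixed policies. Let $\psi^*$ attain the maximum. MWAL alternates between planning for its current feature weights and updating those weights. It returns the uniform mixture of the policies it found.

**Theorem 1 (Syed and Schapire [1]).** *Let planning and policy evaluation be exact. From $O(\ln(2k/\delta)/\epsilon^2)$ expert trajectories of length $O(\ln(2/\epsilon)/(1-\gamma))$, MWAL computes a mixture $\overline\psi$ of $O(\ln(2k)/\epsilon^2)$ deterministic policies such that, with probability at least $1-\delta$,*

$$V(\overline\psi)\ \ge\ V(\pi_E)+v^*-\frac{\epsilon}{1-\gamma}.\tag{1}$$

It can happen that no deterministic policy satisfies (1) for all $\mathbf w^*$. Let one decision lead to either of two absorbing states, with features $(1,-1)$ and $(-1,1)$, and let the expert choose uniformly. Then each deterministic policy loses $\gamma/(1-\gamma)$ for some $\mathbf w^*$. So some randomization is unavoidable, and the question is how much.

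## 4 Stationary Policies via Faces of a Polytope

The *occupancy measure* of a policy is $x(s,a)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s,a_t=a)$. It is a probability vector with $N=|\mathcal S||\mathcal A|$ coordinates. The occupancy measures form the polytope $P$ of nonnegative solutions of

$$\sum_a x(s,a)-\gamma\sum_{s',a}\theta(s',a,s)\,x(s',a)=(1-\gamma)D(s)\qquad(s\in\mathcal S).\tag{2}$$

Every $y\in P$ is the occupancy measure of the stationary policy $\pi_y(a\mid s)\propto y(s,a)$, which takes an arbitrary fixed action at states of zero occupancy (see [3]). Let $\Phi$ be the $k\times N$ matrix whose column $(s,a)$ is $\boldsymbol\phi(s)$. Then $\boldsymbol\mu(\pi_y)=\Phi y/(1-\gamma)$.

Abbreviate (2) as $Ax=\beta$, and define

$$U(y)=\{u: Au=0,\ \operatorname{supp}u\subseteq\operatorname{supp}y\},\qquad d(y)=\dim U(y).$$

Thus $d(y)$ is the dimension of the smallest face of $P$ containing $y$. Let $\mathcal S_y$ be the set of states with positive occupancy. For $s\notin\mathcal S_y$, equation (2) forces row $s$ of $A$ to vanish on the support of $y$. At most $|\mathcal S_y|$ equations therefore constrain $U(y)$, and

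$$d(y)\ \ge\ |\operatorname{supp}y|-|\mathcal S_y|\ =\ r(\pi_y).\tag{3}$$

This already gives the classical bound. At a vertex $y$ of $\{y\in P:\Phi y=\Phi x\}$, the map $\Phi$ is injective on $U(y)$, so $r(\pi_y)\le k$.

To go below $k$, we must reach a smaller face while changing $\Phi y$ only slightly. The difficulty is that a face of dimension $d$ can involve far more than $d$ coordinates, on very different scales. The following lemma supplies a geometry in which only $d$ matters.

**Lemma 1 (Lewis [13]; Cohen and Peng [14]).** *Let $U\subseteq\mathbb R^N$ be a subspace of dimension $d\ge1$, and let $J$ be the set of coordinates on which $U$ does not vanish. One can compute in polynomial time a positive probability vector $\nu$ on $J$ such that the norm $\|u\|^2=\sum_{i\in J}u_i^2/\nu_i$ satisfies*

$$|u_i|\le\sqrt{2d}\;\nu_i\,\|u\|\qquad(u\in U,\ i\in J).\tag{4}$$

The exact $\ell_1$ Lewis weights, divided by $d$, satisfy (4) with $d$ in place of $2d$. Approximating them within a factor $1.1$ and renormalizing gives (4).

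## 5 The Multiplicative Weights for Face Rounding (MWFR) Algorithm

The algorithm works in phases, each of which halves the dimension of the current face. A phase that starts at $x$ measures its progress by

$$\Psi(y)=\sum_{i\in J}\nu_i\,h\Big(\frac{y_i-x_i}{\nu_i}\Big),\qquad h(z)=\begin{cases}z^2,&|z|\le129,\\ 258|z|-129^2,&|z|>129.\end{cases}$$

The function $h$ is convex and differentiable. It grows linearly, so $\Psi$ is bounded by a constant on $P$. It is quadratic near zero, so suitable steps raise $\Psi$ in proportion to their squared length. Together these facts force each phase to be short.

Within a phase, orthogonality and eigenvectors refer to the inner product of Lemma 1.

---

**Algorithm 1** The MWFR algorithm

**Given:** a point $y\in P$, the matrix $\Phi$, and an integer $n\ge32$. Let $f_1,\dots,f_{2k}$ be the rows of $\Phi$ and their negatives.

1. If $d(y)\le n$, return $y$.
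2. Start a phase. Set $x=y$, $U=U(x)$, $d=d(x)$ and $b=\lfloor d/16\rfloor$. Compute $\nu$ for $U$.
3. Set $\sigma=4/\sqrt d$, $\ \lambda=\sqrt{\ln(e+k/d)}/\sigma$ and $\eta=\min\{1/\lambda,\,1/d^2\}$.
4. Set $W_j=\exp(\lambda f_j\cdot(y-x))$ and $p_j=W_j/\sum_{l}W_{l}$.
5. Set $Z=\{i\in J:|y_i-x_i|>128\nu_i\}$. Define two quadratic forms on $U$:
$$Q_1(u)=\sum_{i\in Z}u_i^2/\nu_i,\qquad Q_2(u)=\sum_jp_j(f_j\cdot u)^2.$$
6. Let $F$ be the space of all $u\in U(y)$ such that
   - (a) $u$ is orthogonal to the top $b$ eigenvectors of $Q_1$ and of $Q_2$;
   - (b) $f_j\cdot u=0$ for the $b$ largest weights $W_j$ (for every $j$ if $2k\le b$);
   - (c) $\sum_jp_jf_j\cdot u=0$ and $\nabla\Psi(y)\cdot u=0$.
7. Draw $u$ uniformly from an orthonormal basis of $F$. Let $t_\pm$ be the largest $t\le\eta$ for which $y\pm tu\ge0$.
8. Set $t=t_+$ with probability $t_-/(t_++t_-)$, and $t=-t_-$ otherwise. Replace $y$ by $y+tu$.
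9. If $d(y)>d/2$, go to line 4. Otherwise go to line 1.

---

Theorem 2 is our main result. All proofs are in the supplement that follows the references.

**Theorem 2.** *Let $\psi$ be any policy in an MDP\R. Run MWFR from the occupancy measure of $\psi$, with*

$$n\ \ge\ C\,\frac{\ln(1+k\epsilon^2)}{\epsilon^2},\tag{5}$$

*and let $\pi=\pi_y$ be the resulting stationary policy. Then, on every run,*

$$r(\pi)\le n\qquad\text{and}\qquad\|\boldsymbol\mu(\pi)-\boldsymbol\mu(\psi)\|_\infty\le\frac{\epsilon}{1-\gamma}.$$

*In particular, if $\psi=\psi^*$, then $\pi$ satisfies (1) for every $\mathbf w^*$ at once. If $\psi$ is the output of MWAL, then $\pi$ has the guarantee of Theorem 1 with $2\epsilon$ in place of $\epsilon$.*

No further demonstrations are needed. The theorem also preserves the sparsity of MWAL. By Carathéodory's theorem on the face containing $y$, the policy $\pi$ has the same occupancy measure as a mixture of $n+1$ deterministic policies, which now *agree with each other outside $n$ states*.

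The analysis uses nothing about MDPs beyond (3). It proves the following general statement.

**Theorem 3.** *Let $P=\{x\ge0:Ax=\beta\}$ be contained in the probability simplex of $\mathbb R^N$. Let $x^0\in P$, $\Phi\in[-1,1]^{k\times N}$ and $n\ge32$. Started from $x^0$, MWFR runs in polynomial time and returns a point $y\in P$ with $d(y)\le n$ and $E[y]=x^0$. On every run,*

$$\|\Phi(y-x^0)\|_\infty\le C\sqrt{\frac{\ln(e+k/n)}{n}},\tag{6}$$

*and the left side is zero if $n\ge32k$. Moreover, for every $f\in\mathbb R^N$,*

$$E\exp\big(f\cdot(y-x^0)\big)\le\exp\big(C\|f\|_\infty^2/n\big).\tag{7}$$

Theorem 2 therefore also holds when features depend on actions. It applies to any discounted MDP with $k$ cost constraints, by treating the costs and the objective as features and allowing each an error of $\epsilon/(1-\gamma)$.

### 5.1 When the features are unknown

Inequality (7) holds for functions that the algorithm never saw, and we may even run MWFR with $\Phi=0$. Write $V_R$ for value under a reward function $R$. For a bounded class $\mathcal R$ of reward functions, define

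$$\omega(\mathcal R)=\sup_\nu\ E\sup_{R\in\mathcal R}\Big|\sum_s\sqrt{\nu(s)}\,g_s\,R(s)\Big|,$$

where $\nu$ ranges over distributions on $\mathcal S$ and the $g_s$ are independent standard Gaussians.

**Corollary 1.** *Let $\pi$ be obtained from $\psi$ by MWFR, with any $\Phi$ and any $n\ge32$. For every fixed $R:\mathcal S\to[-1,1]$, we have $E[V_R(\pi)]=V_R(\psi)$ and*

$$\Pr\Big(|V_R(\pi)-V_R(\psi)|\ge\frac{\epsilon}{1-\gamma}\Big)\le2e^{-cn\epsilon^2}.$$

*For every fixed bounded class $\mathcal R$,*

$$E\sup_{R\in\mathcal R}|V_R(\pi)-V_R(\psi)|\le\frac{C\,\omega(\mathcal R)}{(1-\gamma)\sqrt n}.$$

So a stationary policy with $n$ randomizations has the same worst-case concentration as an average of $n$ independent demonstrations. For example, if feature vectors and weight vectors both lie in the Euclidean unit ball, then $\omega\le1$, and $O(1/\epsilon^2)$ randomizations suffice in any dimension.

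## 6 When fewer randomizations are allowed

The bound (5) cannot be improved. Given vectors $a_1,\dots,a_m\in[-1,1]^k$, let $M(a_1,\dots,a_m)$ be the following MDP\R. It starts uniformly in one of $m$ states, all with zero features. In start state $i$, the actions $+$ and $-$ lead to absorbing states with features $a_i$ and $-a_i$. The expert chooses uniformly, so $\boldsymbol\mu_E=0$. A stationary policy has

$$(1-\gamma)\boldsymbol\mu(\pi)=\frac\gamma m\sum_iz_ia_i,\qquad z_i=\pi(+\mid i)-\pi(-\mid i),\tag{8}$$

and $z_i=\pm1$ wherever the policy is deterministic.

**Theorem 4.** *Let $k\ge2$, $\gamma\ge1/2$ and $\epsilon\le1/21$. There is an MDP\R of this form, with $v^*=0$, in which every stationary policy that satisfies (1) for all $\mathbf w^*\in\mathbb S^k$ randomizes in at least $c\ln(1+k\epsilon^2)/\epsilon^2$ states.*

In these examples, an even mixture of "always $+$" and "always $-$" matches the expert exactly. A short mixture therefore gives no bound on the randomization that a stationary policy needs.

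## 7 When the features are structured

Particular features may need much less randomization than (5). Let $\mathcal V\subset[-1,1]^k$ be a finite set that contains $0$ and is closed under negation. Define

$$\operatorname{err}_n(\mathcal V)=\sup_{M,\pi_E}\ \inf_{r(\pi)\le n}\ (1-\gamma)\|\boldsymbol\mu(\pi)-\boldsymbol\mu_E\|_\infty,$$

where $M$ ranges over all MDP\Rs, with any discount factor, whose feature vectors lie in $\mathcal V$. This is the worst-case loss when the signs of the features are unknown.

Let $\tau_j^2$ be the maximum possible $j$th largest eigenvalue of

$$\operatorname{diag}(p)^{1/2}\;E_{a\sim\nu}[aa^T]\;\operatorname{diag}(p)^{1/2},\tag{9}$$

over all $p\in\mathbb S^k$ and all distributions $\nu$ on $\mathcal V$. Set $\tau_j=0$ for $j>k$.

**Theorem 5.** *For every $n\ge32$,*

$$\frac{\tau_{8n}}{\sqrt2}\ \le\ \operatorname{err}_n(\mathcal V)\ \le\ C\,\tau_{\lfloor n/16\rfloor}\,\ln^{3/2}(e+k/n).$$

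The lower bound uses only the one-decision MDPs of Section 6. Hence, up to the logarithmic factor and a constant factor in $n$, no dynamics are harder than a single decision. The pairing of weighted spectra with restricted invertibility in its proof follows work on hereditary discrepancy [15].

As an example, suppose each feature vector has at most $L$ nonzero entries, as in tile coding. The trace norm of a product is at most the product of the Frobenius norms. So the square roots of the eigenvalues of (9) sum to at most $\sqrt L$, and $\tau_j\le\sqrt L/j$. Thus $O(\sqrt L\,\ln^{3/2}(2k)/\epsilon)$ randomizations suffice.

## References

[1] U. Syed, R. E. Schapire (2007). A Game-Theoretic Approach to Apprenticeship Learning. *NIPS* **20**.

[2] P. Abbeel, A. Ng (2004). Apprenticeship Learning via Inverse Reinforcement Learning. *ICML* **21**.

[3] U. Syed, M. Bowling, R. E. Schapire (2008). Apprenticeship Learning Using Linear Programming. *ICML* **25**.

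[4] K. W. Ross (1989). Randomized and Past-Dependent Policies for Markov Decision Processes with Multiple Constraints. *Operations Research* **37**.

[5] E. A. Feinberg, A. Shwartz (1996). Constrained Discounted Dynamic Programming. *Mathematics of Operations Research* **21**.

[6] E. A. Feinberg, A. B. Piunovskiy (2018). Sufficiency of Deterministic Policies for Atomless Discounted and Uniformly Absorbing MDPs with Multiple Criteria. arXiv:1806.06170.

[7] V. Reis, T. Rothvoss (2022). Approximate Carathéodory Bounds via Discrepancy Theory. arXiv:2207.03614.

[8] T. Kerdreux, I. Colin, A. d'Aspremont (2017). An Approximate Shapley-Folkman Theorem. arXiv:1712.08559.

[9] N. Bansal, V. Nagarajan (2016). Approximation-Friendly Discrepancy Rounding. *IPCO*.

[10] J. Spencer (1985). Six Standard Deviations Suffice. *Transactions of the AMS* **289**.

[11] S. Lovett, R. Meka (2012). Constructive Discrepancy Minimization by Walking on the Edges. *FOCS*.

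[12] A. Levy, H. Ramadas, T. Rothvoss (2017). Deterministic Discrepancy Minimization via the Multiplicative Weight Update Method. *IPCO*.

[13] D. R. Lewis (1978). Finite Dimensional Subspaces of $L_p$. *Studia Mathematica* **63**.

[14] M. B. Cohen, R. Peng (2015). $\ell_p$ Row Sampling by Lewis Weights. *STOC*.

[15] A. Nikolov, K. Talwar (2015). Approximating Hereditary Discrepancy via Small Width Ellipsoids. *SODA*.

[16] R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

[17] D. A. Spielman, N. Srivastava (2012). An Elementary Proof of the Restricted Invertibility Theorem. *Israel Journal of Mathematics* **190**.

## Supplement

### A. Analysis of one phase

Write $\nu(f^2)=\sum_{i\in J}\nu_if_i^2$. The sum of the squares of a linear functional over an orthonormal family is at most its squared norm. By (4) and Cauchy–Schwarz, every orthonormal family $\{u^l\}$ in $U$ therefore satisfies

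$$\sum_l(u^l_i)^2\le2d\nu_i^2,\qquad\sum_l(f\cdot u^l)^2\le\nu(f^2).\tag{10}$$

Also $\|u\|^2\le\|u\|_1\max_i|u_i|/\nu_i$, so (4) gives

$$\|u\|\le\sqrt{2d}\,\|u\|_1\qquad(u\in U).\tag{11}$$

Call $\sigma>0$ *valid* for a phase if, at every step, the $(b+1)$st largest eigenvalue of $Q_2$ is at most $\sigma^2$. By (10), $Q_2$ has trace at most 1. Since $b+1>d/16$, the choice $\sigma=4/\sqrt d$ is valid. Put $K=1032$.

**Lemma 2.** *Consider a phase that starts at $x$, has $d\ge32$, and uses any valid $\sigma$ in line 3. It ends after at most $(K+1)/\eta^2$ steps, at a point $y\in P$ with the following properties, where expectations are conditional on the start of the phase.*

*(i) $\|\Phi(y-x)\|_\infty\le(K+6)\,\sigma\sqrt{\ln(e+k/d)}$, and $\Phi y=\Phi x$ if $d\ge32k$.*

*(ii) $E[y]=x$, and $E\exp(f\cdot(y-x))\le\exp\big(4(K+1)\,\nu(f^2)/d\big)$ for all $f\in\mathbb R^N$.*

**Proof.** *The steps are well defined.* Line 6 imposes at most $3b+2\le d/4$ linear conditions on a space of dimension greater than $d/2$. Hence

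$$\dim F>d/4.\tag{12}$$

Since $\operatorname{supp}u\subseteq\operatorname{supp}y$, both $t_+$ and $t_-$ are positive. The walk stays in $P$ and its support never grows. Throughout the phase, $U(y)\subseteq U$, $y-x\in U$ and $\|y-x\|_1\le2$.

*The phase is short.* From $\|y-x\|_1\le2$ we get $\nu(Z)\le1/64$. By (10), the trace of $Q_1$ is at most $2d\,\nu(Z)\le d/32$. Its $(b+1)$st eigenvalue is thus at most $1/2$. Condition (a) gives $Q_1(u)\le1/2$ for the chosen unit vector $u$.

By (4), $|tu_i|/\nu_i\le\sqrt{2d}/d^2\le1$. So for $i\in J\setminus Z$, the argument of $h$ stays in the quadratic region during the step. For $i\in Z$ we use the convexity of $h$. With condition (c), this gives

$$\Psi(y+tu)-\Psi(y)\ \ge\ t\,\nabla\Psi(y)\cdot u+t^2\sum_{i\in J\setminus Z}\frac{u_i^2}{\nu_i}\ =\ t^2(1-Q_1(u))\ \ge\ \frac{t^2}2.$$

Now $\Psi(x)=0$, and $\Psi(y)\le258\|y-x\|_1\le516$. On every run, therefore,

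$$\sum_{\text{steps}}t^2\le K.\tag{13}$$

At most $K/\eta^2$ steps have $|t|=\eta$. Any other step sets to zero a coordinate on which $u$ is nonzero. This removes $u$ from $U(y)$ and lowers $d(y)$. There are at most $d\le1/\eta^2$ such steps, which proves the bound on the number of steps.

*Proof of (i).* By (10), $|f_j\cdot u|\le1$, so $|\lambda t\,f_j\cdot u|\le1$. Use $e^z\le1+z+z^2$ for $|z|\le1$, together with conditions (a) and (c). A step multiplies $\sum_jW_j$ by at most

$$1+\lambda^2t^2Q_2(u)\le\exp(\lambda^2\sigma^2t^2).$$

By (13), the total weight never exceeds $\Gamma=2k\exp(K\lambda^2\sigma^2)$.

By condition (b), a weight that changes in a step was not among the $b$ largest. It was at most $\Gamma/(b+1)$ before the step, and is at most $e\Gamma/(b+1)$ afterwards. So each final weight either equals its initial value 1 or is at most $32e(k/d)\exp(K\lambda^2\sigma^2)$. Since $\lambda^2\sigma^2=\ln(e+k/d)\ge1$ and $\ln(32e)<5$, we obtain

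$$\lambda f_j\cdot(y-x)\le(K+6)\ln(e+k/d)\qquad\text{for all }j.$$

Dividing by $\lambda$ gives the bound, because the $f_j$ include both signs of each row. If $d\ge32k$, then $b\ge2k$, and condition (b) holds every feature fixed.

*Proof of (ii).* Given the past and $u$, the variable $t$ has mean zero and lies in $[-\eta,\eta]$. The number of steps is bounded, so $E[y]=x$.

Let $v=\nu(f^2)$, and suppose first that $\eta^2v\le1$. By (10), $\eta^2(f\cdot u)^2\le1$. Hoeffding's lemma gives

$$E\big[e^{t f\cdot u}\mid\text{past},u\big]\le e^{\eta^2(f\cdot u)^2/2}\le1+\eta^2(f\cdot u)^2.$$

Averaging over the basis of $F$, and using (10) and (12), bounds the expectation given the past by $\exp(4\eta^2v/d)$. Pad the phase with zero steps until it has exactly $\lfloor(K+1)/\eta^2\rfloor$ steps. Iterating the conditional bound proves the claim.

If instead $\eta^2v>1$, then $\sqrt v>d^2$. By (11), on every run,

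$$f\cdot(y-x)\le\sqrt v\,\|y-x\|\le2\sqrt{2d}\,\sqrt v\le\frac{2\sqrt{2d}}{d^2}\,v\le\frac vd.\qquad\blacksquare$$

### B. Proofs of Theorems 2 and 3 and Corollary 1

**Proof of Theorem 3.** The starting dimensions $d_1,d_2,\dots$ of the phases all exceed $n$, and $d_{i+1}\le d_i/2$. On every run, therefore,

$$\sum_i\frac1{d_i}\le\frac2n,\qquad\sum_i\frac1{\sqrt{d_i}}\le\frac4{\sqrt n}.\tag{14}$$

Summing Lemma 2(i) with $\sigma=4/\sqrt{d_i}$ gives (6), and shows that the error is zero when $n\ge32k$. Lemma 2(ii) gives $E[y]=x^0$. It also shows that, if $y^l$ is the point after $l$ phases, then

$$\exp\Big(f\cdot(y^l-x^0)-4(K+1)\|f\|_\infty^2\sum_{i\le l}1/d_i\Big)$$

is a supermartingale. With (14), this gives (7).

There are $O(\ln N)$ phases, each with $O(N^4+N\ln k)$ steps. Each step is a linear algebra computation of polynomial size. $\blacksquare$

**Proof of Theorem 2.** We use $\ln(1+z)\ge z\ln2$ for $0\le z\le1$. For a large enough constant, (5) implies $n\ge32$. The bound $r(\pi)\le n$ then follows from (3) and Theorem 3.

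If $k\epsilon^2\le1$, then (5) gives $n\ge32k$, and the feature expectations are preserved exactly.

If $k\epsilon^2>1$, then (5) gives $n\ge1/\epsilon^2$. Hence $\ln(e+k/n)\le\ln(e+k\epsilon^2)\le2\ln(1+k\epsilon^2)$. The right side of (6) is at most $\epsilon$ once the constant in (5) is large enough.

The statements about values follow from $\|\mathbf w^*\|_1=1$. $\blacksquare$

**Proof of Corollary 1.** View $R$ as a vector indexed by state-action pairs, so that $(1-\gamma)V_R(\pi_y)=R\cdot y$. The first two claims follow from $E[y]=x^0$ and from (7) with Chernoff's bound.

For the last claim we use Talagrand's comparison theorem [16, Section 8.6]. It states that if $X$ is a centered process, $G$ is a centered Gaussian process, and

$$E\exp\big(t(X_R-X_{R'})\big)\le\exp\big(t^2E(G_R-G_{R'})^2\big)\quad\text{for all }t,R,R',$$

then $E\sup X_R\le C\,E\sup G_R$.

Condition on the start of a phase, and let $\nu(s)$ be the state marginal of its weights. By Lemma 2(ii), the theorem applies on $\mathcal R\cup-\mathcal R$ with

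$$X_R=R\cdot(y-x),\qquad G_R=\sqrt{4(K+1)/d}\,\sum_s\sqrt{\nu(s)}\,g_sR(s).$$

The phase thus contributes at most $C\omega(\mathcal R)/\sqrt d$ to the expected supremum. Summing over phases with (14) completes the proof. $\blacksquare$

### C. Proof of Theorem 4

We first recall a standard construction. For every integer $q\ge1$, there are vectors $B_1,\dots,B_{16q}\in\{\pm1\}^q$ such that

$$\frac1{16q}\sum_j|B_j\cdot z|\ge\frac{\|z\|_2}5\qquad(z\in\mathbb R^q).\tag{15}$$

To see this, draw the $B_j$ independently and uniformly. For a unit vector $z$, Khintchine's inequality gives $E|B_j\cdot z|\ge1/\sqrt2$. Symmetrization and contraction, with independent signs $\xi_j$, give

$$E\sup_{\|z\|_2=1}\Big(E|B_1\cdot z|-\frac1{16q}\sum_j|B_j\cdot z|\Big)\le2E\Big\|\frac1{16q}\sum_j\xi_jB_j\Big\|_2\le\frac12.$$

Since $1/\sqrt2-1/2>1/5$, some outcome satisfies (15).

Suppose that $k\ge32$, and set

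$$q=\Big\lfloor\min\Big\{\frac k{32},\frac1{441\epsilon^2}\Big\}\Big\rfloor\ge1,\qquad\ell=\Big\lfloor\log_2\frac k{16q}\Big\rfloor\ge1.$$

Use $m=q\ell$ start states, indexed by $(i,l)\in[q]\times[\ell]$. Index the features by $(j,\zeta)\in[16q]\times\{\pm1\}^\ell$, and let coordinate $(j,\zeta)$ of $a_{(i,l)}$ be $\zeta_lB_j(i)$. This uses at most $k$ features, and we repeat features to reach exactly $k$.

The negative of every feature is also a feature. Hence $\min_{\mathbf w}\mathbf w\cdot\boldsymbol\mu(\pi)=-\|\boldsymbol\mu(\pi)\|_\infty$ for every policy, and $v^*=0$.

Suppose $\pi$ randomizes in at most $m/2$ states. Then the vector $z$ of (8) has $\|z\|_1\ge m/2$. Split it into blocks $z^1,\dots,z^\ell\in\mathbb R^q$. Maximizing over $\zeta$, and then applying (15), gives

$$\Big\|\sum_{i,l}z_{(i,l)}a_{(i,l)}\Big\|_\infty=\max_j\sum_l|B_j\cdot z^l|\ \ge\ \frac15\sum_l\|z^l\|_2\ \ge\ \frac{\|z\|_1}{5\sqrt q}\ \ge\ \frac m{10\sqrt q}.$$

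By (8), $(1-\gamma)\|\boldsymbol\mu(\pi)\|_\infty\ge1/(20\sqrt q)>\epsilon$, so $\pi$ violates (1) for some $\mathbf w^*$. More than $q\ell/2$ randomizing states are therefore necessary.

It remains to bound $q\ell$. If the minimum defining $q$ is $k/32$, then $q\ell\ge k/64\ge\ln(1+k\epsilon^2)/(64\epsilon^2)$. Otherwise $q\ge1/(882\epsilon^2)$, and

$$2^{2\ell}\ge2^{\ell+1}>\frac k{16q}\ge\max\{2,\,27k\epsilon^2\}\ge1+k\epsilon^2,$$

which again gives $q\ell\ge c\ln(1+k\epsilon^2)/\epsilon^2$.

For $2\le k<32$, use the example of Section 3 with repeated features. It needs one randomizing state, and $\ln(1+k\epsilon^2)/\epsilon^2<32$. $\blacksquare$

### D. Proof of Theorem 5

*Upper bound.* Run MWFR from the expert's occupancy measure. At any step, let $\bar p\in\mathbb S^k$ combine the weights $p_j$ of each row and its negative. Then $Q_2(u)=\|\operatorname{diag}(\bar p)^{1/2}\Phi u\|_2^2$.

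The substitution $u_i=\sqrt{\nu_i}\,z_i$ identifies $U$ isometrically with a subspace of Euclidean space $\mathbb R^J$. On all of $\mathbb R^J$, the resulting quadratic form has the same nonzero eigenvalues as a matrix of the form (9). By the Courant–Fischer theorem, the $(b+1)$st eigenvalue of $Q_2$ is at most $\tau_{b+1}^2\le\tau_{\lfloor n/16\rfloor}^2$.

So every $\sigma>\tau_{\lfloor n/16\rfloor}$ is valid in every phase, and we use it in line 3. Only phases with $n<d<32k$ move the features, and there are $O(\ln(e+k/n))$ of them. Sum Lemma 2(i) over these phases, and let $\sigma$ decrease to $\tau_{\lfloor n/16\rfloor}$.

*Lower bound.* We use the following case of restricted invertibility [17]. If $v_1,\dots,v_L\in\mathbb R^{8n}$ satisfy $\frac1L\sum_iv_iv_i^T=I$, then there is a set $I_0$ of $2n$ indices such that

$$\Big\|\sum_{i\in I_0}z_iv_i\Big\|_2\ge\sqrt{2n}\,\|z\|_2\qquad\text{for all }z.$$

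If $\tau_{8n}=0$ there is nothing to prove, so fix $0<\tau<\tau_{8n}$. By continuity, there are $p$ and a rational $\nu$ for which (9) has at least $8n$ eigenvalues exceeding $\tau^2$. Write $\nu$ as the uniform distribution on a list $a_1,\dots,a_L\in\mathcal V$.

Let $T:\mathbb R^k\to\mathbb R^{8n}$ take coordinates along the top $8n$ eigenvectors of (9), dividing each by the square root of its eigenvalue. Then $T$ has operator norm at most $1/\tau$, and the vectors $v_i=T\operatorname{diag}(p)^{1/2}a_i$ satisfy the hypothesis above. Therefore

$$\Big\|\sum_{i\in I_0}z_ia_i\Big\|_\infty\ge\Big\|\operatorname{diag}(p)^{1/2}\sum_{i\in I_0}z_ia_i\Big\|_2\ge\tau\sqrt{2n}\,\|z\|_2.$$

In $M(a_i:i\in I_0)$, a policy that randomizes in at most $n$ states has $\|z\|_2\ge\sqrt n$. By (8), its normalized error is at least $\gamma\tau/\sqrt2$. Letting $\gamma\to1$ and $\tau\to\tau_{8n}$ completes the proof. $\blacksquare$
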